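# Separators and a Min–Max Theorem for Geometric Hitting Set Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unweighted hitting set instances formed by a finite set of points and a family of geometric objects. The objects are half-spaces in $\mathbb R^3$, $r$-admissible regions in the plane (such as pseudo-disks), or balls in a graph that excludes a fixed minor. The analysis of local search for such problems separates the union of two solutions. We show that the instance itself can be separated. If $\tau$ points suffice to hit all objects, then there are $O(\sqrt\tau)$ input points such that the objects they miss fall into balanced groups, no two of which share an input point. The bound is tight, and it does not depend on the number of points or objects. We deduce an approximate min–max theorem: up to a factor $1+\epsilon$, the hitting number is the sum of the hitting numbers of point-disjoint subinstances, each of hitting number $O(\epsilon^{-2})$. We also obtain a linear program with integrality gap at most $1+\epsilon$, and separators made of $O(\sqrt\alpha)$ cliques for pseudo-disk graphs with independence number $\alpha$. Finally, we get approximation schemes with exponent $O(1/\epsilon)$ for packing in all three settings and for hitting half-spaces in $\mathbb R^3$.

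**Keywords** Hitting sets · Separators · Min–max theorems · Delaunay graphs · Integrality gaps · Approximation algorithms

## 1 Introduction

A *range space* $(P,\mathcal D)$ consists of a set $P$ of $n$ points and a family $\mathcal D$ of $m$ non-empty subsets of $P$, the *ranges*. A *hitting set* is a subset of $P$ that meets every range, and the *hitting number* $\tau(\mathcal D)$ is the least size of one. A *packing* is a set of pairwise disjoint ranges, and $\nu(\mathcal D)$ is the largest size of one. The linear relaxations of the two problems are dual. Their common value $\tau^*(\mathcal D)$ satisfies $\nu\le\tau^*\le\tau$.

In geometric range spaces, the ranges are cut out of $P$ by geometric objects. Half-spaces in $\mathbb R^3$ are a basic case. By the usual lifting maps they include both hitting disks by given points and covering points by given disks, and these problems are already NP-hard [26].

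Two methods dominate the subject. The first rounds the linear relaxation by means of $\epsilon$-nets [7, 15]. It gives $\tau=O(\tau^*)$ for half-spaces in $\mathbb R^3$ and for pseudo-disks. Even $\tau=O(\nu)$ is known for these ranges [24, 28], and for balls in minor-free graphs [6]. This method supplies a lower bound along with its solution, but it must lose a constant factor. For instance, $n\ge3$ points on a circle, with the $n$ disks that each omit one of them, have $\tau=2$, $\tau^*=n/(n-1)$ and $\nu=1$.

The second method is local search. Mustafa and Ray [26] showed that exchanges of size $O(\epsilon^{-2})$ give a $(1+\epsilon)$-approximate hitting set for half-spaces in $\mathbb R^3$ and for $r$-admissible regions. Chan and Har-Peled [10] obtained the analogous result for packing. The method has been extended widely [3, 30, 31], and the exchange size is optimal [17]. The analysis applies the planar separator theorem [19] to a graph on two solutions, the local optimum and the true one. It does not decompose the instance, because the unused points may join the resulting pieces to one another. Nor does it exhibit a part of the input that forces the optimum to be large.

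The separators of [22, 25] also divide only an optimal solution. Separators that divide a whole instance, with size bounded in terms of the optimum, are known for dominating sets in planar graphs [1], and for fat objects that may be pierced anywhere [8]. Fatness does not help when the points are prescribed, since a range may then be a long and thin set of points. For $m$ pseudo-disks, the best separator known to us consists of $O(m^{2/3})$ cliques [4], even if piercing is allowed anywhere.

### 1.1 Our Contributions

We consider range spaces of three types.

- **(A)** $P\subset\mathbb R^3$, and the ranges are induced by half-spaces.
- **(B)** $P\subset\mathbb R^2$, and the ranges are induced by an $r$-admissible set of regions in general position, for any $r$ (see Definition 2.1).
- **(C)** $P$ is a set of vertices of a connected $K_h$-minor-free graph with positive edge lengths, and the ranges are induced by balls of arbitrary radii around vertices.

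All constants are absolute for types (A) and (B), and depend only on $h$ for type (C). Points have unit cost throughout.

For $Y\subseteq P$, let $\mathcal D-Y$ be the family of ranges that miss $Y$. Two families of ranges are *separated* if no point of $P$ lies in a range of each. The *components* of a family are the connected components of the graph that joins two ranges when they share a point of $P$. The numbers $\tau$, $\tau^*$ and $\nu$ are additive over separated families.

**Separators of Size $O(\sqrt\tau)$** Our main result is the following.

**Theorem 1.1** *Let $(P,\mathcal D)$ be of type (A), (B) or (C), and let $\mu$ assign non-negative weights to the ranges. There is a set $Z\subseteq P$ of size $O(\sqrt{\tau(\mathcal D)})$ such that every component of $\mathcal D-Z$ has weight at most $\frac23\mu(\mathcal D)$.*

The proof enlarges an optimal hitting set by a few random points, so that any further point has a constant expected number of Delaunay neighbors. Adding points to regularize a Delaunay graph is familiar from mesh generation [5]. Here we cannot choose where the points lie, and we obtain them instead from a Nash equilibrium of a game played by the points of $P$.

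**A Min–Max Theorem** A packing is a collection of separated subinstances of hitting number one. The gap between $\nu$ and $\tau$ almost disappears when "one" is replaced by a large constant.

**Theorem 1.2** *There is a constant $c$ such that the following holds for every $(P,\mathcal D)$ of type (A), (B) or (C) and every $0<\epsilon\le1$. There are pairwise separated subfamilies $\mathcal D_1,\dots,\mathcal D_\ell$ with $\tau(\mathcal D_i)\le c/\epsilon^2$ and*
$$\sum_i\tau(\mathcal D_i)\ \le\ \tau(\mathcal D)\ \le\ (1+\epsilon)\sum_i\tau(\mathcal D_i).$$

Taking $\epsilon=1$ and one range from each non-empty $\mathcal D_i$ recovers $\tau=O(\nu)$. More generally, suppose that $\tau\le\gamma\nu$, or $\tau\le\gamma\tau^*$, holds for all subfamilies of hitting number at most $c/\epsilon^2$. Then it holds for $\mathcal D$ with the constant $(1+\epsilon)\gamma$. So the best constants in these inequalities are determined, to any precision, by instances of bounded hitting number.

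Together, the two theorems give separators for intersection graphs.

**Corollary 1.1** *Let $G$ be the intersection graph of an $r$-admissible set of regions in general position, or of geodesic disks in a polygonal domain, and let $\alpha$ be its independence number. One can delete $O(\sqrt\alpha)$ cliques from $G$ so that every remaining component has at most two thirds of the vertices.*

*Proof* Let $P$ contain a point of each object and of each non-empty intersection of two objects. Then $\nu=\alpha$. Regions give a range space of type (B). For geodesic disks, overlay shortest paths from all centers to all points of $P$. The resulting plane graph preserves these distances and gives a range space of type (C). Since $\tau=O(\nu)$, Theorem 1.1 yields $O(\sqrt\alpha)$ points, and the objects containing any one point form a clique. $\square$

For $m$ objects, the earlier bounds on the number of cliques were $O(m^{2/3})$ for pseudo-disks [4] and $O(m^{3/4+\epsilon})$ for geodesic disks [2].

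**Linear Programs and Algorithms** The constant-factor barrier of the linear relaxation can be removed by explicit inequalities in the original variables.

**Theorem 1.3** *Let $(P,\mathcal D)$, $c$ and $\epsilon$ be as in Theorem 1.2. For every $Y\subseteq P$ with $|Y|\le c/\epsilon$, and every component $\mathcal K$ of $\mathcal D-Y$ with $\tau(\mathcal K)\le c/\epsilon^2$, add to the linear relaxation the valid inequality*
$$\sum_{p\in\bigcup\mathcal K}x_p\ \ge\ \tau(\mathcal K).$$
*The resulting program has $O(mn^{O(1/\epsilon)})$ constraints and value at least $\tau(\mathcal D)/(1+\epsilon)$.*

By contrast, $o(n)$ rounds of the Sherali–Adams hierarchy leave a gap of $2-o(1)$, even for disks (see Sect. 3).

**Theorem 1.4** *Let $(P,\mathcal D)$ be of type (A), (B) or (C), and let $0<\epsilon\le1$. The following can be computed deterministically.*

1. *A hitting set $S$, together with pairwise separated subfamilies whose hitting numbers are $O(\epsilon^{-2})$ each and sum to at least $|S|/(1+\epsilon)$. The time is $O(mn^{O(1/\epsilon)})$ for type (A), given the coordinates, and $O(mn^{O(1/\epsilon^2)})$ for types (B) and (C).*
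2. *A packing of size at least $\nu(\mathcal D)/(1+\epsilon)$, in time $O(mn^{O(1/\epsilon)})$ for all three types.*

Apart from type (A) in part 1, the algorithms use only the incidences between points and ranges. Mustafa and Ray [26] asked whether their exponent $O(\epsilon^{-2})$ can be lowered to $O(\epsilon^{-1})$. Part 1 achieves this for half-spaces, and hence for disks, but not for general $r$-admissible regions. Part 2 makes the same improvement to the packing scheme of [10]. There an exponent $O(\epsilon^{-1+\delta})$ with $\delta>0$ is impossible under the Exponential Time Hypothesis, already for unit disks [21].

**Organization** Theorem 1.1 is proved in Sect. 2. Theorems 1.2–1.4 are derived from it in Sect. 3.

## 2 A Separator Theorem for Hitting Geometric Sets

Let $\mathcal S$ be a family of non-empty subsets of $P$. For $Q\subseteq P$, the sets $S\cap Q$ with $S\in\mathcal S$ are the *traces* on $Q$. The *Delaunay graph* $G(Q)$ has vertex set $Q$, and its edges are the traces of size two. We work with the following condition, in which $h\ge5$ is fixed.

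**Shrinking Condition** A range space $(P,\mathcal D)$ satisfies the shrinking condition if its ranges belong to a family $\mathcal S$ with two properties.

- **(S1)** If $p\in S\in\mathcal S$ and $|S|\ge2$, then $S\setminus\{u\}\in\mathcal S$ for some $u\in S\setminus\{p\}$.
- **(S2)** For every $Q\subseteq P$, the graph $G(Q)$ has no $K_h$ minor.

As an example, let $P$ be in general position in the plane and let $\mathcal S$ be induced by all disks. A disk can be shrunk towards any of its points, and Delaunay graphs are planar. So the condition holds with $h=5$.

The condition is inherited by subfamilies of $\mathcal D$. We may assume that $\mathcal S$ contains all singletons. By Mader's theorem [20], there is an integer $\beta=\beta(h)\ge1$ such that every $G(Q)$ has at most $\beta|Q|$ edges. We shall prove the following.

**Theorem 2.1** *The conclusion of Theorem 1.1 holds for every range space that satisfies the shrinking condition, with a constant depending only on $h$.*

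We begin with two standard consequences of the condition.

**Claim 2.2** *Every non-empty trace $S\cap Q$ induces a connected subgraph of $G(Q)$.*

*Proof* We use induction on the size of $T=S\cap Q$. The cases $|T|\le2$ are clear. Otherwise, apply (S1) repeatedly until exactly one point $v$ of $T$ is lost. Then start again from $S$ and shrink towards $v$, until exactly one point $w\ne v$ of $T$ is lost. The traces $T\setminus\{v\}$ and $T\setminus\{w\}$ are connected, they intersect, and they cover $T$. $\square$

**Lemma 2.3** *Under the shrinking condition, $\tau(\mathcal D)=O(\tau^*(\mathcal D))$.*

*Proof* Chan et al. [9] proved that $\tau=O(\tau^*)$ if, for all $Q\subseteq P$ and $j\ge2$, there are at most $|Q|\,j^{O(1)}$ non-empty traces of size at most $j$ on $Q$. We verify this by the sampling method of Clarkson and Shor [12].

Join two points of $Q$ if they lie in a common trace of size at most $j$. Keep each point with probability $1/j$. A joined pair becomes a Delaunay edge of the sample with probability at least $1/(ej^2)$. Hence there are at most $e\beta j|Q|$ joined pairs, and some point $p$ is joined to $O(j)$ others.

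By (S2), no $h$ points are shattered. The Sauer–Shelah lemma then shows that $O(j^{h-1})$ traces of size at most $j$ contain $p$. All other traces are traces on $Q\setminus\{p\}$, and induction finishes the count. $\square$

From now on, $B$ is a minimum hitting set and $\tau=|B|\ge1$. For $x\in[0,1]^P$ and $A\subseteq P$, write $x(A)=\sum_{p\in A}x_p$. An *$x$-sample* contains each point $p$ independently with probability $x_p$. The next lemma is the key step.

**Lemma 2.4** *There is $x\in[0,1]^P$, with $x_b=1$ for all $b\in B$ and $x(P)\le2\tau$, that has the following property. If $Q$ is an $x$-sample, then every point $p$ with $x_p<1$ has expected degree at most $4\beta$ in $G(Q\cup\{p\})$.*

*Proof* Consider a game whose players are the points of $P\setminus B$. Each player either enters or stays out, and $Q$ consists of $B$ and the players that enter. A player that stays out receives $0$. A player that enters receives its degree in $G(Q)$ minus $4\beta$.

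By Nash's theorem [27], this finite game has an equilibrium in mixed strategies. Let $x_p$ be the probability that $p$ enters, and set $x_b=1$ for $b\in B$. Let $d_p$ be the expected degree of $p$ in $G(Q\cup\{p\})$. It does not depend on the choice made by $p$. In equilibrium, $x_p<1$ implies $d_p\le4\beta$, and $x_p>0$ implies $d_p\ge4\beta$ for every player $p$. Therefore
$$4\beta\,x(P\setminus B)\ \le\ \sum_{p\notin B}x_pd_p\ \le\ 2\,\mathbb E\,|E(G(Q))|\ \le\ 2\beta\bigl(\tau+x(P\setminus B)\bigr).$$
It follows that $x(P\setminus B)\le\tau$. $\square$

Fix this $x$. For each point $q$ with $x_q>0$, define its *territory*
$$U_q=\bigcup\bigl\{S\in\mathcal S:\ q\in S,\ x(S\setminus\{q\})\le\tfrac12\bigr\}.$$
It contains $q$, and by Claim 2.2 it is connected in $G(P)$. Call two distinct points $q,q'$ *linked* if $U_q$ and $U_{q'}$ intersect or are joined by an edge of $G(P)$. Let $\Gamma$ be the graph of linked pairs on $\{q:x_q>0\}$.

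**Lemma 2.5** $\displaystyle\sum_{qq'\in E(\Gamma)}x_qx_{q'}=O(\tau)$.

*Proof* For each linked pair $qq'$, fix *witness sets* $S,S'\in\mathcal S$ and *witness points* $p\in S$, $p'\in S'$ such that
$$q\in S,\qquad q'\in S',\qquad x(S\setminus\{q\})\le\tfrac12,\qquad x(S'\setminus\{q'\})\le\tfrac12,$$
and either $p=p'$ or $\{p,p'\}\in\mathcal S$. After these choices, draw an $x$-sample $Q$. It misses any set of $x$-weight at most $\frac12$ with probability at least $\frac12$.

If $q'\in S$, then $S\cap Q=\{q,q'\}$ with probability at least $x_qx_{q'}/2$, and in that case $qq'$ is an edge of $G(Q)$. The case $q\in S'$ is symmetric. So these pairs contribute at most $2\beta\,\mathbb E|Q|=O(\tau)$ to the sum. It remains to treat the pairs with $q'\notin S$ and $q\notin S'$.

For $u\in P$, let $N(u)$ be the set of all $z\in Q$ such that some member of $\mathcal S$ containing $u$ has trace $\{z\}$ on $Q$. Obtain $Q'$ from $Q$ by keeping each point independently with probability $\frac12$. Call the pair $qq'$ *clean* if
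$$S\cap Q=\{q\},\qquad S'\cap Q=\{q'\},\qquad \bigl(N(p)\cup N(p')\bigr)\cap Q'=\{q,q'\}.$$

*A pair is clean with probability $\Omega(x_qx_{q'})$.* Condition on $q,q'\in Q$. Then $Q$ is distributed as $Q_0\cup\{q,q'\}$, where $Q_0$ is an unconditioned $x$-sample. With probability at least $\frac14$, the set $Q_0$ misses $(S\cup S')\setminus\{q,q'\}$, and then the first two requirements hold.

Put $d=0$ if $p=q$. Otherwise let $d$ be the degree of $p$ in $G(Q_0\cup\{p\})$; in this case $x_p\le\frac12$, so Lemma 2.4 applies to $p$. Define $d'$ in the same way for $p'$ and $q'$. Then $\mathbb E(d+d')\le8\beta$. By Markov's inequality, with probability at least $\frac18$ the first two requirements hold and $d+d'\le64\beta$.

Assume that this happens. If $p=q$, then $N(p)=\{q\}$. If $p\ne q$, then $p\notin Q$ and $q\in N(p)$, and every point of $N(p)\setminus\{q,q'\}$ is a neighbor of $p$ in $G(Q_0\cup\{p\})$. The same applies to $p'$. So $N(p)\cup N(p')$ consists of $q$, $q'$ and at most $64\beta$ other points. The third requirement therefore holds with probability at least $2^{-64\beta-2}$.

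*There are always $O(|Q'|)$ clean pairs.* Suppose that the graph of clean pairs has a subgraph $T$ that is a subdivision of $K_h$ in which every edge is subdivided at least once. Let $W$ consist of the vertices of $T$ and the witness points of its edges. For a vertex $z$ of $T$, take the witness sets containing $z$ of the edges of $T$ at $z$, and let $A_z$ be the union of their traces on $W$.

By Claim 2.2, $A_z$ is connected in $G(W)$. If $zz'$ is an edge of $T$, then its witness points show that $A_z$ and $A_{z'}$ intersect or are adjacent in $G(W)$.

We claim that $A_z$ and $A_{z'}$ are disjoint if $z\ne z'$ are not adjacent in $T$. Suppose that $u$ lies in both. The witness sets used for $z$ have trace $\{z\}$ on $Q$, and those used for $z'$ have trace $\{z'\}$. Hence $u\notin Q$ and $z,z'\in N(u)\cap Q'$. Since $u\in W\setminus Q$, it is a witness point of an edge of $T$. That edge is clean, so it must be $zz'$. This proves the claim.

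The sets of the $h$ branch vertices of $T$ are thus connected and pairwise disjoint. Each subdivided edge provides a path in $G(W)$ between two of these sets, with its interior in the sets of its subdivision vertices. By the claim, this interior avoids the other branch sets and the interiors of the other paths. So $G(W)$ has a $K_h$ minor, contrary to (S2).

A graph that contains no subdivision of a fixed graph has linearly many edges [20]. Hence there are $O(|Q'|)$ clean pairs. Since $\mathbb E|Q'|\le\tau$, taking expectations proves the lemma. $\square$

A *region intersection graph* over a graph $G_0$ is the intersection graph of a family of connected vertex sets of $G_0$, with repetitions allowed. We need the following known result.

**Theorem 2.6** (Lee [18]; Dvořák and Norin [14]) *A region intersection graph with $e$ edges over a $K_h$-minor-free graph has treewidth $O(\sqrt e+1)$, where the constant depends only on $h$.*

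Here [18] gives balanced separators of size $O(\sqrt e+1)$ in the graph and in all its induced subgraphs. By [14], the treewidth is at most a constant times this size.

*Proof of Theorem 2.1* Subdivide every edge of $G(P)$ once, and add to each $U_q$ the new vertices adjacent to it. This represents $\Gamma$ as a region intersection graph over a $K_h$-minor-free graph.

Choose $M$ so large that $Mx_q\ge1$ whenever $x_q>0$. Take $\lceil Mx_q\rceil\le 2Mx_q$ copies of the region of $q$. By Lemma 2.5 and $\sum_q x_q^2\le2\tau$, the intersection graph of the copies has $O(M^2\tau)$ edges. By Theorem 2.6, it has a tree decomposition with bags of size $O(M\sqrt\tau)$.

Replace each bag by the set of points $q$ all of whose copies it contains. The copies of one point, or of two linked points, form a clique and so lie in a common bag. Also, an intersection of subtrees is a subtree. We therefore obtain a tree decomposition of $\Gamma$ whose bags have $x$-weight $O(\sqrt\tau)$.

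Every range $D$ meets $B$, so $x(D)\ge1$. Distribute the weight $\mu(D)$ over the points of $D$ in proportion to $x$. This puts total weight $\mu(\mathcal D)$ on the vertices of $\Gamma$. As in any tree decomposition, there is a bag $\Sigma$ such that each component of $\Gamma-\Sigma$ carries at most half of this weight.

The vector $4x$, restricted to $\Sigma$, is a fractional hitting set for the ranges with $x(D\cap\Sigma)\ge\frac14$. By Lemma 2.3, these ranges are hit by a set $Z$ of size $O(x(\Sigma))=O(\sqrt\tau)$. We show that $Z$ is the required separator.

Let $D\in\mathcal D-Z$, so that $x(D\cap\Sigma)<\frac14$, and let $p\in D$. We claim that $p\in U_q$ for some $q\notin\Sigma$. By (S1), there is a chain in $\mathcal S$ from $\{p\}$ to $D$ that grows by one point at a time. Let $S$ be its first member with $x(S)\ge\frac14$, and let $u$ be the point added last ($u=p$ if $S=\{p\}$). Then $x(S\setminus\{u\})<\frac14$. There are two cases.

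- If $x_u\ge\frac14$, then $u\notin\Sigma$ and $S\subseteq U_u$.
- If $x_u<\frac14$, then $x(S)<\frac12$. Since $x(S)>x(S\cap\Sigma)$, some $q\in S\setminus\Sigma$ has $x_q>0$, and $S\subseteq U_q$.

Label each point that lies in some $U_q$ with $q\notin\Sigma$ by the component of $\Gamma-\Sigma$ containing $q$. By the definition of $\Gamma$, the label is unique, and labeled points that are adjacent in $G(P)$ have equal labels. All points of a range $D\in\mathcal D-Z$ are labeled, and $D$ is connected in $G(P)$. So $D$ has a single label, and all ranges in a component of $\mathcal D-Z$ have the same label.

Finally, $D$ gave at least $\frac34\mu(D)$ to points $q\in D\setminus\Sigma$. Since $q\in U_q$, these points lie in the component of $\Gamma-\Sigma$ that labels $D$. The ranges with any one label therefore have total weight at most $\frac43\cdot\frac12\mu(\mathcal D)=\frac23\mu(\mathcal D)$. $\square$

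*Remark* The bound is tight. Take the points of a $\sqrt n\times\sqrt n$ grid and the disks that have a grid edge as diameter, with equal weights. Then $\tau\le n$, and $Z$ must be a balanced separator of the grid.

The locality condition of [26] would not suffice for Theorem 2.1. It asks, for any disjoint red and blue point sets, for a planar graph that has a red–blue edge inside every range containing both colors. Let the points be the edges of a cubic expander, and let the ranges be the stars of its vertices. Choosing one red–blue pair in each such range gives a graph of maximum degree two, so the condition holds. Yet a balanced separator needs $\Omega(n)$ points.

It remains to treat the three types of range spaces.

**Separators for an $r$-admissible Set of Regions**

**Definition 2.1** A finite set of regions in the plane, each bounded by a Jordan curve, is *$r$-admissible* if any two boundaries meet in at most $r$ points, all of them crossings, and the difference of any two regions is connected. It is *non-piercing* if it is $r$-admissible for some $r$. *General position* means that no three boundaries share a point and that the boundaries avoid $P$.

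We use two known facts about a non-piercing set of regions.

- On every finite point set there is a planar graph in which the points of each region induce a connected subgraph [29, 30].
- Any one region can be shrunk continuously to any point of its interior so that the set stays non-piercing. This is due to Dalal et al. [13], and to Snoeyink and Hershberger [32] for pseudo-disks.

Among all non-piercing sets in general position that contain the given regions, choose one with the largest number of distinct traces on $P$ (compare [28]). Let $\mathcal S$ be its family of non-empty traces. By the first fact, every $G(Q)$ is planar, which gives (S2).

For (S1), take a region with trace $S\ni p$, where $|S|\ge2$. Add a copy whose boundary runs just inside its boundary, and shrink the copy towards $p$. By a small perturbation we may assume that the points of $P$ leave it one at a time. Stop after the first one has left. By maximality, the new trace already belongs to $\mathcal S$.

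**Separators for Half-Spaces in $\mathbb R^3$** First let $P$ be in convex position, and let $\mathcal S$ be induced by all half-spaces. The vertices of a polytope that lie in a half-space induce a connected subgraph of its graph. So $G(Q)$ is contained in the graph of $\operatorname{conv}Q$, and is planar.

For (S1), let the affine function $f$ be positive on $S$ and negative on $P\setminus S$. Let the affine function $g$ vanish at $p$ and be negative on $P\setminus\{p\}$. As $t$ grows from $0$, the trace of $\{f+tg>0\}$ decreases from $S$ to $\{p\}$. For generic $f$, it loses one point at a time.

Now let $P$ be arbitrary. Enlarge the given half-spaces slightly, so that for some $\eta>0$ every point of $P$ is at distance more than $\eta$ from every bounding plane. Let $K$ be a strictly convex body that has $\operatorname{conv}P$ in its interior and lies within distance $\eta$ of it. We can choose a finite set $P'\subset\partial K$ with the following properties for the given half-spaces.

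1. *For each $p\in P$, two points of $P'$ hit all half-spaces containing $p$.* Include the ends of a chord of $K$ through $p$.
2. *Two half-spaces that share a point $p\in P$ also share a point of $P'$.* Their intersection contains a line through $p$. Include a point where this line meets $\partial K$.
3. *For each $p'\in P'$, at most four points of $P$ hit all half-spaces containing $p'$.* By Carathéodory's theorem, $p'$ is within distance $\eta$ of the convex hull of at most four points of $P$. A half-space that misses them is at distance more than $\eta$ from their hull.

The set $P'$ is in convex position, and by property 1 its hitting number is at most $2\tau$. Theorem 2.1 gives a separator $Z'\subseteq P'$. By property 3, a set $Z\subseteq P$ of size at most $4|Z'|$ hits every half-space that $Z'$ hits. By property 2, each component of $\mathcal D-Z$ lies within one component left by $Z'$. So $Z$ is the required separator. Properties 1 and 3 also transfer the bound $\tau=O(\tau^*)$ from $P'$ to $P$.

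**Separators for Balls in Minor-Free Graphs** Enlarge the radii slightly and perturb the edge lengths, without changing any range, so that from each vertex the distances to all vertices are distinct. Regard the edges as segments, and let $\mathcal S$ be induced by all closed balls centered anywhere on the graph.

For (S2) we use the usual Voronoi partition. Assign each vertex to its nearest point of $Q$. The classes are connected, and contracting them gives a minor of the graph. Suppose that a ball has trace $\{u,v\}$ on $Q$. Each vertex on the shortest paths from its center to $u$ and to $v$ has its nearest point of $Q$ in the ball. So the classes of $u$ and $v$ are adjacent, and $G(Q)$ is a subgraph of the minor.

For (S1), let $S\ni p$ be the trace of a ball with center $z$. After enlarging the ball and moving $z$ slightly, we may assume that the distances from $z$ to the points of $P$ are distinct. If $p$ is not the farthest point of $S$ from $z$, reduce the radius. Otherwise move $z$ along a shortest path to $p$, keeping the radius equal to $d(z,p)$. The ball then shrinks to $\{p\}$. If two points left it at the same moment, both would be reached from $z$ through the vertex just behind $z$, and they would be equally far from that vertex. This was excluded, so the points leave one at a time.

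This completes the proof of Theorem 1.1. We have also shown that $\tau\le c_0\tau^*$ for all three types, with a constant $c_0$.

## 3 Min–Max Bounds and Algorithms via Separators

We apply Theorem 1.1 recursively, in the manner of Frederickson [16], to obtain small pieces that can each be cut off by a few points.

**Lemma 3.1** *There is a constant $c$ such that the following holds for every $(P,\mathcal D)$ of type (A), (B) or (C) and every $0<\epsilon\le1$. There are pairwise separated families $\mathcal D_1,\dots,\mathcal D_\ell\subseteq\mathcal D$ and sets $Y_1,\dots,Y_\ell\subseteq P$ such that:*

1. *$\mathcal D_i$ is a union of components of $\mathcal D-Y_i$;*
2. *$|Y_i|\le c/\epsilon$ and $\tau(\mathcal D_i)\le c/\epsilon^2$;*
3. *$\tau(\mathcal D)\le(1+\epsilon)\sum_i\tau(\mathcal D_i)$ and $\sum_i|Y_i|\le\epsilon\sum_i\tau(\mathcal D_i)$.*

*Proof* Let $t\ge1$ be a parameter and $K$ a sufficiently large constant. A *piece* is a pair $(\mathcal C,\mathcal B)$ of subfamilies with no common member, such that every range outside $\mathcal C$ that meets a range of $\mathcal C$ belongs to $\mathcal B$. Its *size* is
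$$s=\tau^*(\mathcal C)+t\,\tau^*(\mathcal B).$$
Start from $(\mathcal D,\emptyset)$, and split every piece of size $s>Kt^2$ as follows.

Weight $\mathcal C$ by a maximum fractional packing of $\mathcal C$. Weight $\mathcal B$ by $t$ times a maximum fractional packing of $\mathcal B$. The total weight is $s$, and $\tau(\mathcal C\cup\mathcal B)\le c_0s$. Theorem 1.1, applied to $\mathcal C\cup\mathcal B$, gives a set $Z$ with $|Z|\le c_1\sqrt s$ for a constant $c_1$. Group the resulting components into two separated families $\mathcal A_1,\mathcal A_2$, each of weight at most $2s/3$. Let $\mathcal H$ consist of the ranges of $\mathcal C\cup\mathcal B$ that are hit by $Z$. The two children are
$$\bigl(\mathcal C\cap\mathcal A_i,\ (\mathcal B\cap\mathcal A_i)\cup\mathcal H\bigr),\qquad i=1,2.$$
They are again pieces. Let $s_1,s_2$ be their sizes, and put $\delta=2c_1t\sqrt s$. For large $K$ we have $\delta\le s/30$.

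The weight of $\mathcal H$ is at most $(1+t)|Z|\le\delta$, and $s_i$ is at least the weight of $\mathcal A_i$. Moreover, $\tau^*$ is additive over separated families, and $\tau^*(\mathcal H)\le|Z|$. Hence
$$s_i\ge s/3-\delta\ge0.3\,s,\qquad s_1+s_2\le s+\delta .$$
In particular $s_i\le\frac34s$, so the process stops.

If the root is not split, take $\mathcal D_1=\mathcal D$ and $Y_1=\emptyset$. Otherwise, let $L$ and $I$ be the sums of $\sqrt s$ over the leaves and over the internal nodes, respectively. Since $\sqrt{s_1}+\sqrt{s_2}\ge1.09\sqrt s$, telescoping gives $I\le12L$. Every leaf has size at least $0.3Kt^2$, so
$$\sqrt{0.3K}\,tL\ \le\sum_{\text{leaves}}s\ \le\ \tau^*(\mathcal D)+2c_1tI\ \le\ \tau(\mathcal D)+24c_1tL .$$
For large $K$, this gives $L\le\tau(\mathcal D)/t$. So there are at most $\tau(\mathcal D)/t^2$ leaves, and the sets $Z$ have total size at most $c_1I=O(\tau(\mathcal D)/t)$.

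For each leaf $(\mathcal C_i,\mathcal B_i)$, let $Y_i$ be a minimum hitting set of $\mathcal B_i$, and put $\mathcal D_i=\mathcal C_i-Y_i$. These families are pairwise separated and satisfy property 1. We have $|Y_i|\le c_0Kt$ and $\tau(\mathcal D_i)\le c_0Kt^2$, and hence $\sum_i|Y_i|=O(\tau(\mathcal D)/t)$.

Every range outside the families $\mathcal D_i$ is hit by one of the sets $Z$ or $Y_i$. Choose $t=O(1/\epsilon)$ so that all these sets have total size at most $\frac\epsilon2\tau(\mathcal D)$. Then $\sum_i\tau(\mathcal D_i)\ge(1-\frac\epsilon2)\tau(\mathcal D)$, and properties 2 and 3 follow. $\square$

*Proof of Theorems 1.2 and 1.3* Theorem 1.2 follows from Lemma 3.1 and the additivity of $\tau$. For Theorem 1.3, there are $n^{O(1/\epsilon)}$ sets $Y$, each giving at most $m$ components. Every component of every $\mathcal D_i$ has its inequality in the program. These inequalities involve disjoint sets of variables, and their sum gives
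$$x(P)\ \ge\ \sum_i\tau(\mathcal D_i)\ \ge\ \tau(\mathcal D)/(1+\epsilon).\qquad\square$$

*Remark* Consider again $n$ points on a circle and the disks that omit one point each, so that $\tau=2$. For $j\le n-2$, choose every point independently with probability $1/(n-1-j)$. After conditioning on any $j$ of the choices, every range still contains at least one chosen point in expectation. The moments of this distribution therefore satisfy $j$ rounds of the Sherali–Adams hierarchy, with value $n/(n-1-j)$. See [11] for lower bounds of this kind for general set cover.

For the algorithms, we need to solve small pieces exactly. The second part of the next lemma adapts the Voronoi separator method of Marx and Pilipczuk [22], who also obtained the first part for connected sets in a given planar graph.

**Lemma 3.2** *Let $k\ge1$.*

1. *For types (A), (B) and (C), if $\nu(\mathcal D)\le k$, a maximum packing can be found in time $(nm)^{O(\sqrt k)}$.*
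2. *For type (A), given the coordinates, if $\tau(\mathcal D)\le k$, a minimum hitting set can be found in time $mn^{O(\sqrt k)}$.*

*Proof* In both parts, solutions of bounded size are found by brute force. We try all the guesses described below and keep the best feasible result.

(1) Give weight one to the members of a maximum packing $\mathcal M$, and weight zero to the other ranges. Since $\tau=O(\nu)$, Theorem 1.1 gives a separator $Z$ of size $O(\sqrt k)$. Guess $Z$ and the at most $|Z|$ members of $\mathcal M$ that it hits. Delete all ranges that are hit by $Z$ or meet a guessed member. In each remaining component, the members of $\mathcal M$ form a maximum packing, and there are at most $2k/3$ of them. Recurse on the components with parameter $\lfloor2k/3\rfloor$. The exponents decrease geometrically, which gives the bound.

(2) Perturb $P$ into general position without changing the ranges. A minimum hitting set $R$ is in convex position, because a point in the hull of the others is redundant. By Miller's theorem [23], the graph of $\operatorname{conv}R$ has a simple cycle $C$ of length $O(\sqrt k)$ with at most $2k/3$ vertices strictly on either side.

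The normal cones of the vertices of $\operatorname{conv}R$ divide the sphere of directions into cells dual to this graph. For each edge of $C$, take the direction of the sum of the outer normals of its two facets. Consecutive directions lie in the cell of a common vertex of $C$; join them by a great-circle arc through that cell. We obtain a simple closed curve that meets only cells of vertices of $C$, and separates the cells of the vertices on the two sides of $C$.

This curve is determined by $O(\sqrt k)$ points of $P$, so we can guess it together with $C$. A half-space $\{z:\langle u,z\rangle\ge a\}$ that is hit by $R$ contains every vertex whose cell contains $u$. If it misses the vertices of $C$, it is therefore hit by a vertex on the same side as $u$. Divide the half-spaces missed by $C$ according to the side containing $u$, and recurse on both families with parameter $\lfloor2k/3\rfloor$. For the correct guess, the two results together with $C$ have at most $|R|$ points. $\square$

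*Proof of Theorem 1.4* All three types have bounded VC-dimension. After removing duplicates there are thus $n^{O(1)}$ ranges. Call a family *small* if its value $\tau^*$ is at most $c/\epsilon^2$. This can be tested by linear programming, and it implies $\nu\le\tau=O(\epsilon^{-2})$.

For part 1, repeat the following step on the current family $\mathcal F$, initially $\mathcal D$, until it is empty. Search for a set $Y$ of at most $c/\epsilon$ points such that $\mathcal F-Y$ has a small component and
$$|Y|\ \le\ \epsilon\sum_{\mathcal K}\tau(\mathcal K),$$
where the sum is over the small components of $\mathcal F-Y$. Add to $S$ the set $Y$ and a minimum hitting set of each small component. Then delete these components and the ranges hit by $Y$.

Such a set $Y$ always exists. Indeed, by Lemma 3.1 applied to $\mathcal F$, some non-empty $\mathcal D_i$ has $|Y_i|\le\epsilon\,\tau(\mathcal D_i)$, and all its components are small.

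A deleted component is separated from every range that remains. So the components deleted during the whole run are pairwise separated, and summing over them gives
$$|S|\ \le\ (1+\epsilon)\sum_{\mathcal K}\tau(\mathcal K)\ \le\ (1+\epsilon)\,\tau(\mathcal D).$$
The algorithm solves $n^{O(1/\epsilon)}$ small instances. Each takes time $n^{O(1/\epsilon)}$ for type (A), by Lemma 3.2, and time $n^{O(1/\epsilon^2)}$ by brute force otherwise.

For part 2, let $\gamma\ge1$ be a constant with $\tau\le\gamma\nu$. Run the same loop with $\epsilon/\gamma$ in place of $\epsilon$ in the bound $c/\epsilon$ and in the definition of small families. Use the test $|Y|\le\epsilon\sum_{\mathcal K}\nu(\mathcal K)$. By Lemma 3.1, some set $Y$ passes it at every step.

Output the union of maximum packings of the deleted components, computed by Lemma 3.2. This is a packing, since the components are separated. Any packing has at most $|Y|$ members that are hit by a given set $Y$. Hence
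$$\nu(\mathcal D)\ \le\ \sum_{\mathcal K}\nu(\mathcal K)+\sum_Y|Y|\ \le\ (1+\epsilon)\sum_{\mathcal K}\nu(\mathcal K).\qquad\square$$

## 4 Future Work

Our proof of Theorem 1.1 is existential, and its constant is large. The algorithms never compute the equilibrium, because they only enumerate small sets. Can a separator of size $O(\sqrt\tau)$ be found in polynomial time?

An exact algorithm with running time $(nm)^{O(\sqrt\tau)}$ for hitting sets of types (B) and (C) would give the exponent $O(1/\epsilon)$ throughout Theorem 1.4. Theorem 1.1 does not provide one directly, since the separator need not belong to an optimal hitting set.

We do not know whether the shrinking condition can be weakened to the existence, on every subset of the points, of a planar graph in which all traces are connected. That would extend our results to covering points by non-piercing regions. We also do not know the right analogue of Theorem 1.2 for weighted points.
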